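\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\Nbb{\mathbb{N}}
\def\Rbb{\mathbb{R}}
\def\Zbb{\mathbb{Z}}
\def\Ebb{\mathbb{E}}
\def\err{\mathrm{err}}
\def\tv{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Breakdown Point of Stable Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can be robust in two senses. It can vary continuously with the training data, and it can withstand a large
ratio of outliers. The standard support vector machine (SVM) has the first property, and its non-convex robust variants
were designed for the second. In this paper, we prove that the two properties are incompatible. The main contribution is
an exact formula for the best breakdown point among all learning algorithms that depend continuously on the data. For
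linear classifiers with margin $\gamma=1/n$ in dimension $d$, its value is $1/(\min\{n,d\}+1)$. In high dimensions it is
attained by the standard $\nu$-SVM, which is also nearly optimal at smaller ratios of outliers. Hence, no loss function,
convex relaxation or smooth iterative method can do substantially better while remaining continuous. Changing the kernel
gains at most a polylogarithmic factor, as long as the classifier keeps a margin polynomial in $\gamma$. We also
determine how far uniqueness of the solution must fail. To tolerate $\kappa$ times as many outliers as $\nu$-SVM on $m$
samples, for large $\kappa$, an optimization-based method needs $m^{\Theta(\kappa^2)}$ optimal solutions on some dataset.
The upper bound is attained by a restricted form of robust $(\nu,\mu)$-SVM. The lower bounds are topological and use no
computational assumption.
\end{abstract}

\section{Introduction}
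\label{sec:intro}
The support vector machine (SVM) computes a large-margin classifier by solving a convex problem~\cite{CV95,SSWB00}. Its
loss is unbounded, so a small group of badly misclassified samples can outweigh all the others. Many non-convex variants
have been proposed for this reason. Examples are the ramp loss~\cite{CSWB06}, robust outlier detection~\cite{XCS06}, and
the robust $(\nu,\mu)$-SVM of Kanamori, Fujiwara and Takeda~\cite{KFT14}. Convex relaxations of such problems have also
been developed, in the hope of keeping their robustness~\cite{XCS06,YYXWS10}.

Robust statistics distinguishes local from global robustness~\cite{Hampel71}. Local robustness means that a small change
of the data causes a small change of the estimate. It is expressed by continuity or by the influence function. Global
robustness is measured by the breakdown point, the ratio of outliers at which the estimate becomes useless. The two
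notions give opposite verdicts on SVMs. Convex methods are continuous~\cite{HC11} and uniformly stable~\cite{BE02}, and
their influence function is bounded under regularity conditions~\cite{CS04}. The authors of \cite{KFT14} contrasted this
kind of robustness with the breakdown point, which they evaluated for their non-convex method. They left the robustness of
more general learning methods as future work. It is natural to ask whether some method has both advantages.

In this paper, we answer this question for all deterministic learning algorithms at once. We call an algorithm
\emph{stable} if its output depends continuously on the data, where a convex set of solutions is also allowed. No loss
function, invariance or bound on the running time is assumed. Breakdown is measured by the classification error.

Our main contribution is the \emph{exact} optimal breakdown point of stable algorithms, for any model in which each sample
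imposes an open convex constraint. Suppose, for example, that the clean inputs lie in the unit ball of a Hilbert space and
are separable with margin $\gamma$. Under a ratio $\varepsilon$ of outliers, robust $(\nu,\mu)$-SVM has error about
$\varepsilon$, and $\nu$-SVM has error at most about $(1+1/\gamma)\varepsilon$. We show that \emph{every} stable linear
method has error at least $\min\{\lfloor1/\gamma\rfloor\varepsilon,1/2\}$ in the worst case. It can be made to misclassify
all samples once $\varepsilon=1/(\lfloor1/\gamma\rfloor+1)$. Thus, the fragility that is usually attributed to the hinge
loss is already forced by continuity. We then examine two ways around this result: a richer kernel, and a bounded number
of solutions. The first requires an exponentially large norm for a polynomial gain, and the second gains only a constant
factor.

Several earlier studies are close to ours. Lower bounds of order $\varepsilon/\gamma$ are known for minimizers of a convex
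surrogate loss~\cite{LS11,BLSS12}. Daniely, Linial and Shalev-Shwartz~\cite{DLS14} extended them, up to logarithmic
factors, to arbitrary kernels. Those proofs use the form of the objective function, whereas ours apply to algorithms that
have no objective function. The instability of the least median of squares was observed in \cite{HS92}, and
Ellis~\cite{Ellis98} studied singularities of regression methods by topological means. Our results locate the ratio of
outliers at which a discontinuity becomes unavoidable. A conflict between stability and sparsity was shown in
\cite{XCM12}. Borsuk--Ulam theorems have been used to bound list replicability~\cite{CCMY24,BHHLT25}, which concerns the
number of different outputs on random samples and does not single out a critical ratio of outliers. The quantity in our
general formula is a two-class version of the projection number of Bousquet, Hanneke, Moran and
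Zhivotovskiy~\cite{BHMZ20}, who introduced it to study sample complexity.

The rest of the paper is arranged as follows. Section~\ref{sec:setup} reviews the two SVMs and defines stability and the
breakdown point. Section~\ref{sec:breakdown} presents the general formula and applies it to linear and kernel models.
Section~\ref{sec:number} treats algorithms with several solutions. Section~\ref{sec:conclusion} contains concluding
remarks, and the Appendix contains the proofs of the theorems.

We use the following notation. For $m\in\Nbb$, let $[m]=\{1,\ldots,m\}$, and let $[s]_+=\max\{s,0\}$. The point mass at $z$
is $\delta_z$, and $\tv(P,P')=\sup_S|P(S)-P'(S)|$ is the total variation distance. For $d=\infty$, the symbol $\Rbb^d$
stands for the Hilbert space $\ell^2$.

\section{Learning Algorithms and Measures of Robustness}
\label{sec:setup}

\subsection{Problem Setup}
\label{subsec:problem}
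Let $\mathcal{Z}$ be a sample space. A \emph{dataset} is a finitely supported probability distribution $P$ on
$\mathcal{Z}$, that is, a list of weighted samples. A \emph{model} consists of a Banach space $\mathcal{F}$ and, for each
$z\in\mathcal{Z}$, an open convex set $U_z\subset\mathcal{F}$. We say that $f$ \emph{fits} $z$ if $f\in U_z$, and we put
\[
 \err_P(f)=P\{z:f\notin U_z\}.
\]
The assumption on the non-contaminated data is described by a non-empty family $\mathcal{C}$ of subsets of $\mathcal{Z}$,
called \emph{clean sets}. The ratio of outliers in $P$ is
\[
 \varepsilon(P)=\min_{C\in\mathcal{C}}P(\mathcal{Z}\setminus C),
\]
and $P$ is \emph{$\varepsilon$-contaminated} if $\varepsilon(P)\le\varepsilon$. This is the case when $P$ arises from a
dataset supported on a clean set by replacing a ratio $\varepsilon$ of the samples. The errors on these two datasets differ
by at most $\varepsilon$, so we work with $\err_P$.

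Our principal example is the \emph{linear model with margin $\gamma\in(0,1]$}. A sample is $z=(x,y)$ with $x\in\Rbb^d$,
$\|x\|\le1$ and $y\in\{+1,-1\}$. We take $\mathcal{F}=\Rbb^d$ and $U_z=\{w:y\ip{w}{x}>0\}$. The clean sets are
\begin{align}
 \label{eqn:clean}
 C_u=\{(x,y):y\ip{u}{x}\ge\gamma\},\qquad \|u\|\le1 .
\end{align}
A bias term can be represented by a constant input coordinate. As in \cite{KFT14}, a sample with margin zero is not
counted as correctly classified.

\subsection{Stability and Breakdown Point}
\label{subsec:stability}
A \emph{learning algorithm} $A$ assigns a non-empty set of solutions $A(P)\subset\mathcal{F}$ to each dataset. It is
\emph{stable} if every $A(P)$ is compact and convex, and if
\[
 \tv(P_j,P)\to0,\quad f_j\in A(P_j)\quad\Longrightarrow\quad\mathrm{dist}(f_j,A(P))\to0 .
\]
For a single-valued algorithm, this is continuity in total variation. It is weaker than weak continuity, which is the usual
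form of qualitative robustness. It is also weaker than a bound on the sensitivity,
$\|A(P)-A(P')\|\le L\,\tv(P,P')$.

The negative results of Section~\ref{sec:breakdown} use stability only with respect to the weights of a fixed finite list
of samples. By Berge's maximum theorem, they therefore cover the minimization of any jointly continuous objective that is
convex in the variables, over a compact convex set of any dimension. The classifier may be any continuous affine function
of the variables, or any continuous function if the optimum is unique. Another example is a fixed number of gradient steps
from a fixed starting point, for any continuously differentiable loss, convex or not.

We say that $A$ \emph{breaks down at $\varepsilon$} if $\err_P(f)=1$ for some $\varepsilon$-contaminated $P$ and some
$f\in A(P)$. The \emph{breakdown point} $\varepsilon^*(A)$ is the infimum of such $\varepsilon$. This is the most lenient
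definition in terms of the error, so upper bounds on $\varepsilon^*(A)$ remain valid for stricter ones. It differs from the
definition in \cite{KFT14}, which asks whether the estimate stays bounded. A bounded estimate, such as $f=0$, need not
classify anything.

\subsection{$\nu$-SVM and Robust $(\nu,\mu)$-SVM}
\label{subsec:svm}
In the linear model, let $r_w(z)=-y\ip{w}{x}$ be the negative margin. For $\nu\in[0,1]$, the sum of the largest negative
margins of total weight $\nu$ is
\begin{align}
 \label{eqn:cvar}
 S_\nu(w)&=\max\Big\{\sum_z\beta(z)r_w(z)\,:\,0\le\beta(z)\le P(z),\ \sum_z\beta(z)=\nu\Big\}\\
 &=\min_{|\rho|\le\|w\|}\big\{-\nu\rho+\Ebb_P[\rho+r_w]_+\big\}; \nonumber
\end{align}
see \cite{RU02}. For $0\le\mu<\nu\le1$, robust $(\nu,\mu)$-SVM~\cite{KFT14} minimizes
\begin{align}
 \label{eqn:robust}
 \Phi(w)=\frac12\|w\|^2+S_\nu(w)-S_\mu(w).
\end{align}
The case $\mu=0$ is the standard $\nu$-SVM. Its objective is strongly convex, its solution has norm at most one, and
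replacing $P$ with $P'$ changes $S_\nu(w)$ by at most $2\|w\|\tv(P,P')$. Hence, $\nu$-SVM is stable. The following bounds
are elementary.

\begin{lemma}
 \label{lemma:svm}
 Any $w$ with $\Phi(w)<0$ satisfies $\err_P(w)<\nu$. If $P$ is $\varepsilon$-contaminated, this applies to every minimizer
 of $\Phi$ in each of the following cases:
 \[
  \text{\rm(a)}\ \ \mu\ge\varepsilon,\qquad\qquad
  \text{\rm(b)}\ \ \mu=0\ \text{ and }\ \nu>(1+1/\gamma)\varepsilon .
 \]
\end{lemma}
\begin{proof}
 The difference $S_\nu(w)-S_\mu(w)$ is the integral over $(\mu,\nu)$ of the decreasing rearrangement of $r_w$. It is
 non-negative if $\err_P(w)\ge\nu$. Now let $P(C_u)\ge1-\varepsilon$. Then $S_\nu(u)-S_\mu(u)$ is at most
 $-(\nu-\mu)\gamma$ in case (a), and at most $\varepsilon-(\nu-\varepsilon)\gamma$ in case (b). Both numbers are negative,
 so $\Phi(su)<0$ for small $s>0$.
\end{proof}

Thus, robust $(\nu,\mu)$-SVM has breakdown point at least $\mu$, whatever the margin and the dimension are. For $\nu$-SVM,
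the lemma gives only $\nu\gamma/(1+\gamma)$.

\section{Breakdown Point of Stable Algorithms}
\label{sec:breakdown}

\subsection{General Formula}
\label{subsec:general}
A finite set $S\subset\mathcal{Z}$ is \emph{infeasible} if no $f\in\mathcal{F}$ fits all of its elements. We assume that
such a set exists. Define
\begin{align}
 \label{eqn:theta}
 \theta=\inf_{S,\pi}\ \max_{z\in S}\ \pi\{C\in\mathcal{C}:z\notin C\},
\end{align}
where $S$ ranges over the infeasible sets and $\pi$ over the finitely supported probability distributions on
$\mathcal{C}$. One may regard $\pi$ as a committee of clean sets. Whenever each sample of a finite set is rejected by less
than a fraction $\theta$ of the committee, a single element of the model fits all of them.

\begin{theorem}
 \label{theorem:general}
 The supremum of $\varepsilon^*(A)$ over all stable algorithms $A$ is equal to $\theta$. More precisely, the following
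 hold.
 \begin{description}
  \item[{\rm (i)}] Every stable algorithm satisfies $\varepsilon^*(A)\le\theta$.
  \item[{\rm (ii)}] If $\theta>0$, then for every $\delta>0$ there is a single-valued stable algorithm such that
   $\err_P(A(P))\le\varepsilon(P)/\theta+\delta$ for all datasets $P$.
 \end{description}
\end{theorem}

The proof is in Appendix~\ref{app:general}. For (i), the learner plays against an adversary who moves all the weight to the
currently misclassified elements of $S$. Stability implies that this game has an equilibrium, at which every sample is
misclassified. The committee $\pi$ certifies that any weighting of $S$ contains few outliers. The algorithm in (ii) is not
claimed to be efficient.

The formula simplifies when the clean sets are the sets $\{z:f\in U_z\}$ with $f\in\mathcal{F}$. Let $h$ be the Helly
number, the supremum of the sizes of the minimal infeasible sets. Then $\theta=1/h$; compare \cite{BHMZ20}. Indeed, each
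clean set misses an element of a minimal infeasible set, so $\theta\ge1/h$. The uniform committee of leave-one-out fits
gives the reverse inequality. For example, consider linear regression in $\Rbb^d$ with
$U_{(x,y)}=\{w:|y-\ip{w}{x}|<1\}$. Helly's theorem gives $h\le d+1$. The vertices of a centered simplex with all responses
equal to one show that $h=d+1$. Hence, a regression method that withstands more than a ratio $1/(d+1)$ of outliers for
every design must be discontinuous.

\subsection{Linear Models}
\label{subsec:linear}
For linear classifiers, we also bound the error at ratios below the breakdown point.

\begin{theorem}
 \label{theorem:linear}
 Consider the linear model with margin $\gamma$ in dimension $d\le\infty$, and let
 $n=\min\{d,\lfloor1/\gamma\rfloor\}$.
 \begin{description}
  \item[{\rm (i)}] Every stable algorithm breaks down at $1/(n+1)$.
  \item[{\rm (ii)}] For every stable $A$ and every $\varepsilon>0$, there are an $\varepsilon$-contaminated $P$ and a
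   solution $w\in A(P)$ such that $\err_P(w)\ge\min\{n\varepsilon,1/2\}$.
  \item[{\rm (iii)}] The optimal breakdown point of stable algorithms satisfies
   \[
    \max\Big\{\frac{\gamma}{1+\gamma},\,\frac{1}{d+1}\Big\}\le\theta\le\frac{1}{n+1}.
   \]
   In particular, $\theta=1/(n+1)$ if $1/\gamma$ is an integer or if $d\le1/\gamma$.
 \end{description}
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Suppose that $d\ge1/\gamma$. By Lemma~\ref{lemma:svm}, $\nu$-SVM amplifies the
ratio of outliers by at most $1+1/\gamma$ when $\nu$ is tuned. By (ii), every stable algorithm amplifies it by at least
$\lfloor1/\gamma\rfloor$, until the error reaches $1/2$. Therefore, $\nu$-SVM is optimal among all stable algorithms as
$\gamma\to0$, including the leading constant. It also follows that robust $(\nu,\mu)$-SVM cannot be made stable by
smoothing, relaxation or averaging without losing its advantage over $\nu$-SVM in the worst case.

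The conflict is not caused by weighted samples or by a limiting process. Let $\mathcal{D}_m$ be the family of datasets that
consist of $m$ equally weighted samples, with repetitions allowed.

\begin{theorem}
 \label{theorem:finite}
 Let $n$ be as in Theorem~\ref{theorem:linear}, and let $D\mapsto w_D$ be an arbitrary map from $\mathcal{D}_m$ to
 $\Rbb^d$. Suppose that every $1/(n+1)$-contaminated $D\in\mathcal{D}_m$ contains at least one sample with
 $y\ip{w_D}{x}\ge1$. Then there are two such datasets $D$ and $D'$ that differ in a single sample and satisfy
 $\|w_D-w_{D'}\|\ge1/n$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. For an SVM with a fixed regularization parameter, one sample changes the solution
by $O(1/m)$~\cite{BE02}. Beyond the critical ratio, the influence of one sample does not tend to zero at all.

\subsection{Arbitrary Kernels}
\label{subsec:kernel}
The learner may use a non-linear classifier even though the clean data are linearly separable. We keep the clean sets
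\eqref{eqn:clean} with $d=\infty$. Let $k$ be any continuous kernel on the unit ball with $k(x,x)\le1$, and let
$\mathcal{H}$ be its reproducing kernel Hilbert space. For $\tau\in[0,1]$, consider the model
\begin{align}
 \label{eqn:kernel_model}
 \mathcal{F}=\mathcal{H},\qquad U_{(x,y)}=\{f:yf(x)>\tau\|f\|_{\mathcal{H}}\},
\end{align}
in which a sample must be classified with normalized margin $\tau$. Some requirement of this kind is needed. If $\tau=0$
and $k$ is strictly positive definite, the model can memorize any set of samples without contradictory labels, and
$\theta=1/2$.

\begin{theorem}
 \label{theorem:kernel}
 Let $\tau\in(0,1]$ and $\ell=\lceil\log_2(4/\tau)\rceil$. For every kernel as above, every stable algorithm for the
 model \eqref{eqn:kernel_model} satisfies
 \[
  \varepsilon^*(A)\le576\,\gamma\,\ell^{3/2}.
 \]
\end{theorem}

The proof is in Appendix~\ref{app:kernel}. Margin-based generalization bounds need about $\tau^{-2}$ samples. If this number
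is polynomial in $1/\gamma$, the breakdown point is $O(\gamma\log^{3/2}(1/\gamma))$ for any choice of the kernel.

The theorem also gives a trade-off between sensitivity and breakdown. Suppose that a single-valued algorithm satisfies
$\|A(P)-A(P')\|_{\mathcal{H}}\le L\,\tv(P,P')$ and returns zero on some dataset, as SVM does when the labels carry no
information. Suppose further that it attains $yf(x)\ge1$ on at least one sample of every $\varepsilon$-contaminated dataset.
Take an integer $\ell\ge2$ with $576\gamma\ell^{3/2}<\varepsilon$, and apply the theorem with $\tau=2^{2-\ell}$. Some output
then has norm at least $1/\tau$. Hence, for large $\varepsilon/\gamma$,
\[
 L\ge\exp\big(c\,(\varepsilon/\gamma)^{2/3}\big)
\]
with an absolute constant $c>0$.

\section{Number of Optimal Solutions}
\label{sec:number}
A non-convex method escapes the above results by jumping between different solutions. We now determine how many solutions it
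needs. We consider the linear model with $d=\infty$ and algorithms defined on $\mathcal{D}_m$. As before, the order of the
samples is not part of a dataset.

Such an algorithm is \emph{upper semicontinuous} if $\mathrm{dist}(w_j,A(D))\to0$ whenever $w_j\in A(D_j)$ and the inputs of
$D_j$ converge to those of $D$, with fixed labels. We no longer require $A(D)$ to be convex. This property is shared by the
sets of global minimizers of the usual regularized objectives with continuous losses, including \eqref{eqn:robust}.

Fix a ratio of outliers $\varepsilon$ and a target error $\alpha$. Let $K_m$ be the smallest $K$ for which there is an upper
semicontinuous algorithm such that
\begin{itemize}
 \item $|A(D)|\le K$ for all $D\in\mathcal{D}_m$, and
 \item $\err_D(w)\le\alpha$ for all $\varepsilon$-contaminated $D\in\mathcal{D}_m$ and all $w\in A(D)$.
\end{itemize}
Since $\nu$-SVM reaches the error $\alpha$ when $\varepsilon$ is about $\alpha\gamma$, the gain over $\nu$-SVM is measured by
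\[
 \kappa=\frac{\varepsilon}{\alpha\gamma}.
\]

\begin{theorem}
 \label{theorem:number}
 Suppose that $0<2\varepsilon\le\alpha\le1/4$.
 \begin{description}
  \item[{\rm (i)}] If $\kappa<1/2$, then $K_m=1$.
  \item[{\rm (ii)}] For every $\kappa$, we have $K_m\le m^{\lfloor4\kappa^2\rfloor+1}$.
  \item[{\rm (iii)}] If $t=\lfloor\kappa^2/512\rfloor\ge1$ and $\varepsilon m\ge4t$, then $K_m\ge(2\alpha m/t)^{t/2}$.
 \end{description}
 In particular, for $\kappa\ge23$ we have $K_m=m^{\Theta(\kappa^2)}$ as $m\to\infty$, with absolute constants in the
 exponent.
\end{theorem}

The proof is in Appendix~\ref{app:number}. A number of solutions that stays bounded as $m$ grows can thus improve on
$\nu$-SVM only by a constant factor. The lower bound applies in particular to robust $(\nu,\mu)$-SVM with
$(\nu,\mu)=(\alpha,\varepsilon)$. It also applies to every modification that preserves its guarantee and its upper
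semicontinuity, so adding a continuous term to break ties does not help.

The upper bound is attained by Algorithm~\ref{alg:branch}. The DC algorithm of \cite{KFT14} replaces the concave term
$-S_\mu(w)$ with $\ip{c}{w}$, where $c$ is the weighted sum of the vectors $y_ix_i$ over the trimmed samples.
Algorithm~\ref{alg:branch} performs one such step for each approximation of $c$ by $t$ samples. Enumerating short averages
of samples is a known device in large-margin learning~\cite{BS00,DKM19}. Theorem~\ref{theorem:number} shows that the
resulting number of branches is optimal up to a constant factor in the exponent.

\begin{algorithm}[t]
 \caption{Robust $(\nu,\mu)$-SVM restricted to $m^t$ branches}
 \label{alg:branch}
 \begin{algorithmic}[1]
  \REQUIRE Samples $(x_i,y_i)$, $i\in[m]$, parameters $0<\mu<\nu\le1$, and $t\in\Nbb$.
  \FORALL{$T=(i_1,\ldots,i_t)\in[m]^t$}
  \STATE Set $c_T\leftarrow(\mu/t)\sum_{j=1}^t y_{i_j}x_{i_j}$.
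  \STATE Compute the minimizer $w_T$ of $\frac12\|w\|^2+S_\nu(w)+\ip{c_T}{w}$.
  \ENDFOR
  \RETURN the vectors $w_T$ with the smallest value of $\Phi(w_T)$.
 \end{algorithmic}
\end{algorithm}

\section{Concluding Remarks}
\label{sec:conclusion}
We determined the best breakdown point that is compatible with stability. For linear classifiers in high dimensions, the
standard $\nu$-SVM already attains it, and other kernels gain little at a reasonable margin. The advantage of robust
$(\nu,\mu)$-SVM is therefore inseparable from the non-uniqueness of its solution, and we quantified how much non-uniqueness
a given advantage requires.

These are worst-case results for deterministic algorithms. They apply to a randomized algorithm only when the contamination
may depend on its random seed. Additional assumptions on the distribution of the clean data may also permit stable methods
with a higher breakdown point. We do not know the optimal power of $\ell$ in Theorem~\ref{theorem:kernel}, or the exact
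value of $\theta$ in Theorem~\ref{theorem:linear} when $1/\gamma<d$ is not an integer. The dependence of $K_m$ on a finite
input dimension is another open problem.

\appendix

\section{A Fixed Point Lemma}
\label{app:fixed}
We use the Kakutani--Fan--Glicksberg theorem~\cite{Glicksberg52}: a set-valued map from a non-empty compact convex subset of
a Banach space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

\begin{lemma}
 \label{lemma:fixed}
 Let $A$ be stable. Let $\Delta$ be the simplex of probability vectors on a finite set $I$, and let
 $\lambda\mapsto P_\lambda$ be a map from $\Delta$ to datasets that is continuous in total variation. Suppose that closed
 sets $F_j$, $j\in I$, cover $\mathcal{F}$. Then there are $\lambda\in\Delta$ and $f\in A(P_\lambda)$ such that $f\in F_j$
 for every $j$ with $\lambda_j>0$.
\end{lemma}
\begin{proof}
 By stability and the compactness of $\Delta$, the map $\lambda\mapsto A(P_\lambda)$ has a compact graph. Hence, the closed
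 convex hull $M$ of $\bigcup_\lambda A(P_\lambda)$ is compact. For $f\in M$, define
 \[
  R(f)=\{\lambda\in\Delta:\lambda_j=0\ \text{whenever}\ f\notin F_j\}.
 \]
 This set is convex. It is non-empty because the $F_j$ cover $\mathcal{F}$, and $R$ has a closed graph because the $F_j$
 are closed. A fixed point of $(\lambda,f)\mapsto R(f)\times A(P_\lambda)$ on $\Delta\times M$ has the required property.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{theorem:general}}
\label{app:general}
\begin{proof}[Proof of {\rm(i)}]
 Let $S$ be infeasible, and suppose that $\pi\{C:z\notin C\}\le\varepsilon$ for all $z\in S$. For any distribution $P$ on
 $S$, the average of $P(\mathcal{Z}\setminus C)$ under $\pi$ is at most $\varepsilon$. Hence, $P$ is
 $\varepsilon$-contaminated. The closed sets $F_z=\mathcal{F}\setminus U_z$, $z\in S$, cover $\mathcal{F}$.
 Lemma~\ref{lemma:fixed} with $P_\lambda=\sum_{z\in S}\lambda_z\delta_z$ gives a solution that fits no sample of
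 $P_\lambda$. Thus, $A$ breaks down at $\varepsilon$. Taking the infimum over $S$ and $\pi$ proves (i).
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
 We use the partition-of-unity method for continuous selections~\cite{Michael56}. The datasets form a metric space under
 $\tv$, so every open cover has a locally finite subordinate partition of unity. Fix $s\in(0,\theta)$.

 \emph{Step 1: a continuous committee.} Take such a partition of unity $\{\varphi_a\}$ in which $\varphi_a$ vanishes outside
 the ball of radius $s$ around a dataset $P_a$. Let $C_a$ attain $\varepsilon(P_a)$, and put
 \[
  e_P(z)=\sum_{a:\,z\notin C_a}\varphi_a(P).
 \]
 For each $z$, this is a continuous function of $P$. The function $\varepsilon(\cdot)$ is $1$-Lipschitz, so
 $\varphi_a(P)>0$ implies $P(\mathcal{Z}\setminus C_a)\le\varepsilon(P)+2s$. Therefore,
 \begin{align}
  \label{eqn:committee}
  \Ebb_P[e_P]\le\varepsilon(P)+2s .
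 \end{align}

 \emph{Step 2: the samples to be fitted.} Define $b(P)>0$ by the equation $\sum_z\min\{P(z),b\}=s$. The left side is
 continuous in $b$ and strictly increasing until it reaches one. It changes by at most $2\tv(P,P')$ when $P$ is replaced
 with $P'$. Hence, $b(P)$ is well defined and continuous. The samples with $P(z)<b(P)$ have total weight at most $s$. Put
 \[
  T(P)=\{z:P(z)\ge b(P),\ e_P(z)\le\theta-s\}.
 \]
 Markov's inequality and \eqref{eqn:committee} give
 \begin{align}
  \label{eqn:missed}
  P(\mathcal{Z}\setminus T(P))\le s+\frac{\varepsilon(P)+2s}{\theta-s}.
 \end{align}
 Apply \eqref{eqn:theta} to the committee $\sum_a\varphi_a(P)\delta_{C_a}$. It shows that $T(P)$ is not infeasible, so some
 $f_P$ fits all of its elements.

 \emph{Step 3: a continuous selection.} Each $P$ has an open neighborhood $N_P$ on which $T(P')\subset T(P)$. Indeed, for
 $P'$ close to $P$, every $z$ outside the support of $P$ satisfies $P'(z)\le\tv(P,P')<b(P')$. Each of the finitely many
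 remaining $z\notin T(P)$ is excluded by a strict inequality, which persists near $P$. Take a locally finite partition of
 unity $\{\chi_c\}$ such that $\chi_c$ vanishes outside some $N_{P_c}$, and define
 \[
  A(P)=\sum_c\chi_c(P)f_{P_c}.
 \]
 This map is continuous. If $\chi_c(P)>0$, then $f_{P_c}$ fits all elements of $T(P)$. Since the sets $U_z$ are convex, so
 does $A(P)$. Hence, $\err_P(A(P))$ is bounded by \eqref{eqn:missed}, which is at most $\varepsilon(P)/\theta+\delta$ for
 all $P$ when $s$ is small enough. This algorithm has $\varepsilon^*(A)\ge(1-\delta)\theta$, which together with (i) gives
 the value of the supremum.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:linear}}
\label{app:linear}
Since $n\le d$, there are unit vectors $v_0,\ldots,v_n$ with $\sum_jv_j=0$ and $\ip{v_i}{v_j}=-1/n$ for $i\ne j$. Choose any
labels $y_j$, and put $z_j=(y_jv_j,y_j)$. These samples have two properties.
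\begin{description}
 \item[{\rm (P1)}] Every $w$ misclassifies some $z_j$, because $\sum_j\ip{w}{v_j}=0$.
 \item[{\rm (P2)}] The clean set $C_{-v_j}$ contains every $z_i$ with $i\neq j$, because $1/n\ge\gamma$.
\end{description}

\begin{proof}
 (i) The set $\{z_0,\ldots,z_n\}$ is infeasible by (P1). By (P2), the uniform committee on the sets $C_{-v_j}$ rejects each
 sample with probability $1/(n+1)$. Thus, $\theta\le1/(n+1)$, and the proof of Theorem~\ref{theorem:general}(i) shows that
 $A$ breaks down at $1/(n+1)$.

 (ii) Let $\alpha=\min\{n\varepsilon,1/2\}$. For a probability vector $\lambda$ on $[n]$, put
 \[
  P_\lambda=(1-\alpha)\delta_{z_0}+\alpha\sum_{j=1}^n\lambda_j\delta_{z_j}.
 \]
 Some $\lambda_j$ is at most $1/n$, so $P_\lambda$ is $\varepsilon$-contaminated by (P2). Let $F_j$ be the closed set of
 vectors that misclassify $z_0$ or $z_j$. By (P1), the sets $F_1,\ldots,F_n$ cover $\Rbb^d$. Let $\lambda$ and
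 $w\in A(P_\lambda)$ be given by Lemma~\ref{lemma:fixed}. If $w$ misclassifies $z_0$, its error is at least
 $1-\alpha\ge\alpha$. Otherwise, it misclassifies every $z_j$ with $\lambda_j>0$, and its error is $\alpha$.

 (iii) The upper bound was shown in (i). By Lemma~\ref{lemma:svm}, $\nu$-SVM with $\nu=1$ does not break down at any
 $\varepsilon<\gamma/(1+\gamma)$. It is stable, so $\theta\ge\gamma/(1+\gamma)$ by Theorem~\ref{theorem:general}. Now let
 $d<\infty$, and suppose that a committee rejects each element of a finite set $S$ with probability less than $1/(d+1)$. By
 the union bound, any $d+1$ or fewer elements of $S$ lie in a common clean set $C_u$, and $u$ fits them. By Helly's theorem,
 $\bigcap_{z\in S}U_z\neq\emptyset$. Hence, $\theta\ge1/(d+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:finite}}
\label{app:finite}
\begin{proof}
 We use the samples $z_0,\ldots,z_n$ of Appendix~\ref{app:linear}. A vector $(m_0,\ldots,m_n)$ of non-negative integers with
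 sum $m$ represents the dataset with $m_j$ copies of $z_j$. Each of these datasets is $1/(n+1)$-contaminated by (P2). Color
 it with an index $j$ such that $m_j>0$ and $\ip{w_D}{v_j}\ge1$.

 These integer vectors are the vertices of the Freudenthal triangulation of a simplex. In this triangulation, the $n+1$
 vertices of a cell form a chain in which each step increases one partial sum $m_0+\cdots+m_j$ by one. Such a step replaces
 a single sample. By Sperner's lemma, some cell carries all $n+1$ colors. Let $D$ be a vertex of this cell. By (P1), there
 is a $j$ with $\ip{w_D}{v_j}\le0$. At the vertex of color $j$, the same inner product is at least one. The two vertices are
 at most $n$ steps apart, so one step changes the inner product by at least $1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:kernel}}
\label{app:kernel}
By Theorem~\ref{theorem:general}, it suffices to prove $\theta\le576\gamma\ell^{3/2}$, and we may assume that the right side
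is less than one. Put
\[
 g=18\gamma\sqrt{\ell}\le\frac{1}{32},\qquad p=\Big\lfloor\frac{1}{2g}\Big\rfloor\ge\frac{1}{4g}.
\]
We reduce an arbitrary kernel to polynomials by averaging over a random embedding, as in \cite{DLS14}. The embedding is a
version of the hidden-direction construction of \cite{DKS17}. The additional requirement here is that \emph{every} sample
must be accepted by most members of one committee.

\begin{lemma}
 \label{lemma:moments}
 There is a random vector $b\in\Rbb^p$ with finitely many values and the following properties. Always $\|b\|\le1/2$, and
 all but at most $8\ell$ coordinates of $b$ are equal to $3\gamma$. For every odd $i$, the Euclidean norm of the moment
 tensor satisfies $\|\Ebb\,b^{\otimes i}\|\le2^{-\ell}$.
\end{lemma}
\begin{proof}
 Let $Q$ be an odd polynomial of degree at most $\ell$, and let $\|Q\|_\infty$ be its maximum on $[-1,1]$. Bernstein's
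 inequality $|Q'(s)|\le\ell\|Q\|_\infty/\sqrt{1-s^2}$ gives $|Q(g)|\le2\ell g\|Q\|_\infty$. Let $\Gamma(s)$ be the vector of
 the odd powers of $s$ up to degree $\ell$. By the separation theorem, $-\Gamma(g)/(2\ell g)$ belongs to the convex hull of
 $\Gamma([-1,1])$. Thus, it is the mean of $\Gamma$ under a finitely supported distribution $\sigma$ on $[-1,1]$.

 Let $\xi$ be equal to $g$ with probability $1/(1+2\ell g)$. Otherwise, draw $\xi$ from $\sigma$ and call it exceptional.
 The odd moments of $\xi$ up to degree $\ell$ vanish. Take independent copies $\xi_1,\ldots,\xi_p$, and put
 $a=(\xi_1,\ldots,\xi_p)/(6\sqrt{\ell})$. A monomial of odd degree contains some variable to an odd power, so
 $\Ebb\,a^{\otimes i}=0$ for odd $i\le\ell$.

 The number $W$ of exceptional coordinates is binomial with mean at most $\ell$. Hence,
 $\Pr\{W\ge j\}\le(e\ell/j)^j\le2^{-j}$ for $j\ge6\ell$. Moreover, $\|a\|^2\le(W+1)/(36\ell)$. Let $b$ have the law of $a$
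 conditioned on $W\le8\ell$. Then $\|b\|\le1/2$, and each non-exceptional coordinate is $g/(6\sqrt\ell)=3\gamma$. The moment
 bound for $i>\ell$ follows from $\|b\|\le1/2$. For odd $i\le\ell$ and $W\ge1$, we have
 \[
  \|a\|^i\le e^{\ell\|a\|^2/2}\le e^{(W+1)/72}\le2^{W/2}.
 \]
 Since $\Ebb\,a^{\otimes i}=0$ and $\Pr\{W\le8\ell\}\ge1/2$, it follows that
 \[
  \|\Ebb\,b^{\otimes i}\|\le2\,\Ebb\big[\|a\|^i\,;\,W>8\ell\big]\le2\sum_{j>8\ell}2^{-j/2}\le5\cdot2^{-4\ell}\le2^{-\ell}.
  \qedhere
 \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:kernel}]
 Put $\psi(x)=(k(\cdot,x)-k(\cdot,-x))/2$ for $\|x\|\le1$, and $\psi(x)=0$ otherwise. This map is odd, and
 $\|\psi(x)\|_{\mathcal{H}}\le1$. Let $\Theta\in\Rbb^{N\times p}$ and $\zeta\in\Rbb^N$ have independent standard Gaussian
 entries, independent of $b$. Define
 \[
  X=\Theta b+\sqrt{1-\|b\|^2}\,\zeta,\qquad x=\frac{X}{2\sqrt N}\in\Rbb^N\subset\ell^2 .
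 \]
 Construct $X'$ and $x'$ from the same $\Theta$ and an independent copy $(b',\zeta')$. Given $b$ and $b'$, the vectors $X$
 and $X'$ are jointly Gaussian, each is standard, and their cross-covariance is $\ip{b}{b'}I$. Expand the odd function
 $X\mapsto\psi(X/(2\sqrt N))$ in Hermite polynomials, and let $c_i$ be the squared $L^2$ norm of its part of degree $i$.
 Then $\sum_ic_i\le1$, and Mehler's formula yields
 \begin{align}
  \label{eqn:mehler}
  \Ebb\big\|\Ebb[\psi(x)\,|\,\Theta]\big\|_{\mathcal{H}}^2
  =\sum_{i\ \mathrm{odd}}c_i\,\Ebb\ip{b}{b'}^i
  =\sum_{i\ \mathrm{odd}}c_i\,\|\Ebb\,b^{\otimes i}\|^2\le4^{-\ell}.
 \end{align}

 Let $u_1,\ldots,u_p$ be the normalized columns of $\Theta$. Call $x$ \emph{good} if $\|x\|\le1$ and $\ip{u_j}{x}\ge\gamma$
 for all but at most $8\ell$ indices $j$. As $N\to\infty$, we have $\|x\|\to1/2$ and $\ip{u_j}{x}-b_j/2\to0$ in probability.
 By Lemma~\ref{lemma:moments}, we can fix $N$ so that $x$ is good with probability at least $1-2^{-\ell-1}$. Together with
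 \eqref{eqn:mehler}, this shows that some value of $\Theta$ satisfies
 \[
  \big\|\Ebb[\psi(x)\,|\,\Theta]\big\|_{\mathcal{H}}+2\Pr\{x\text{ is not good}\,|\,\Theta\}\le2^{1-\ell}.
 \]
 Fix this value. Conditioning on the event that $x$ is good changes the mean of $\psi(x)$ by at most the second term. Hence,
 the closed convex hull of $\{\psi(x):x\text{ good}\}$ contains an element of norm at most $2^{1-\ell}$. Therefore, there
 are finitely many good points $x_1,\ldots,x_r$ and a convex combination $h$ of the $\psi(x_i)$ with
 $\|h\|_{\mathcal{H}}\le2^{2-\ell}\le\tau$.

 Let $S$ consist of the samples $(x_i,+1)$ and $(-x_i,-1)$ for $i\in[r]$. If $f$ fitted all of them, we would have
 $\ip{f}{\psi(x_i)}_{\mathcal{H}}>\tau\|f\|_{\mathcal{H}}$ for every $i$, and thus
 $\ip{f}{h}_{\mathcal{H}}>\tau\|f\|_{\mathcal{H}}$. This contradicts $\|h\|_{\mathcal{H}}\le\tau$, so $S$ is infeasible. The
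 uniform committee on $C_{u_1},\ldots,C_{u_p}$ rejects each element of $S$ with probability at most
 $8\ell/p\le32\ell g=576\gamma\ell^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:number}}
\label{app:number}
\begin{proof}[Proof of {\rm(i)} and {\rm(ii)}]
 For $\|c\|\le1$, put $\Phi_c(w)=\frac12\|w\|^2+S_\nu(w)+\ip{c}{w}$, and let $w_c$ be its minimizer. We have $\|w_c\|\le2$.
 Moving each input by at most $\delta$ changes $S_\nu(w)$ by at most $\delta\|w\|$. By strong convexity, $w_c$ is therefore
 continuous in $c$ and in the inputs. In particular, $\nu$-SVM is continuous in the inputs. If $\kappa<1/2$, then
 $\alpha>(1+1/\gamma)\varepsilon$, and Lemma~\ref{lemma:svm}(b) with $\nu=\alpha$ proves (i).

 For (ii), run Algorithm~\ref{alg:branch} with $\nu=\alpha$, $\mu=\varepsilon$ and $t=\lfloor4\kappa^2\rfloor+1$. Its output
 does not depend on the order of the samples. It minimizes a continuous function over $m^t$ continuous candidates, so it is
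 upper semicontinuous. By Lemma~\ref{lemma:svm}, it remains to find a candidate with $\Phi(w_T)<0$.

 Suppose that $D(C_u)\ge1-\varepsilon$, and put $s=(\nu-\mu)\gamma\ge\alpha\gamma/2$ and $w^*=su$. As in the proof of
 Lemma~\ref{lemma:svm}, $\Phi(w^*)\le-s^2/2$. Let $\beta$ attain the maximum in \eqref{eqn:cvar} for $S_\mu(w^*)$, and put
 $c^*=\sum_{(x,y)}\beta(x,y)\,yx$. Then $\Phi\le\Phi_{c^*}$ everywhere, with equality at $w^*$. For any $c$, strong
 convexity gives $\Phi_c(w_c)\le\Phi_c(w^*)-\frac12\|w_c-w^*\|^2$. Hence,
 \begin{align*}
  \Phi(w_c)\le\Phi_{c^*}(w_c)
  &\le\Phi_{c^*}(w^*)+\ip{c^*-c}{w_c-w^*}-\tfrac12\|w_c-w^*\|^2\\
  &\le-\tfrac12s^2+\tfrac12\|c-c^*\|^2 .
 \end{align*}
 We now use Maurey's sampling argument. Draw $t$ samples independently from the distribution $\beta/\mu$. Then
 $\Ebb\,c_T=c^*$ and $\Ebb\|c_T-c^*\|^2\le\mu^2/t<s^2$. Thus, some $T$ satisfies $\Phi(w_T)<0$.
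\end{proof}

For (iii), we use the following Borsuk--Ulam theorem, which is a special case of a lemma of Volovikov~\cite{Volovikov96}.
Let $q$ be a prime and $G=(\Zbb_q)^t$. Let $W$ be a finite-dimensional real representation of $G$ with no non-zero fixed
vector, and let $V$ be a $(\dim W)$-connected compact manifold with a free $G$-action. Then every continuous equivariant map
$V\to W$ has a zero.

The next lemma shows that an algorithm must respect the symmetry of a dataset in some position, even if it has no invariance
property. For a dataset $D$ with inputs in a Euclidean space $E$ and a linear isometry $J:E\to\ell^2$, let $JD$ be the
dataset obtained by applying $J$ to the inputs.

\begin{lemma}
 \label{lemma:orbit}
 Let $G=(\Zbb_q)^t$, with $q$ prime, act faithfully and orthogonally on a finite-dimensional space $E$. Let
 $D\in\mathcal{D}_m$ have inputs in $E$ and be invariant under $G$. If $A$ is upper semicontinuous and has at most
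 $K<\infty$ solutions on every dataset, then there is a linear isometry $J$ such that $J^{T}A(JD)\subset E$ contains a whole
 $G$-orbit.
\end{lemma}
\begin{proof}
 Let $W$ be the orthogonal complement of the $G$-fixed subspace in $\bigoplus_{i=1}^{2K}E^{\otimes i}$. Let $V$ be the
 Stiefel manifold of linear isometries $E\to\Rbb^N\subset\ell^2$, where $N=\dim E+\dim W+1$. It is compact and
 $(\dim W)$-connected. The group acts freely and isometrically on $V$ by $J\mapsto Jg^{-1}$, and $Jg^{-1}D=JD$.

 For $\delta>0$, choose a finite $G$-invariant $\delta$-net $\mathcal{N}\subset V$. For $H\in\mathcal{N}$, choose
 $w_H\in A(HD)$ so that it depends only on the dataset $HD$. Define a probability measure on $E$ by
 \[
  \sigma_J=\frac{\sum_{H\in\mathcal{N}}\,[2\delta-\|J-H\|]_+\,\delta_{J^Tw_H}}{\sum_{H\in\mathcal{N}}\,[2\delta-\|J-H\|]_+}.
 \]
 Its moments are continuous in $J$, and $\sigma_{Jg^{-1}}$ is the image of $\sigma_J$ under $g$. Projecting the first $2K$
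 moment tensors of $\sigma_J$ onto $W$ gives a continuous equivariant map $V\to W$. At a zero $J_\delta$ of this map, those
 moments are $G$-invariant.

 Let $\delta\to0$ along a sequence on which $J_\delta$ converges to some $J$. The net points that contribute to
 $\sigma_{J_\delta}$ also converge to $J$. By upper semicontinuity, the support of $\sigma_{J_\delta}$ lies within distance
 $o(1)$ of the finite set $J^TA(JD)$. Hence, a subsequence converges, together with all moments, to a probability measure
 $\sigma$ whose support $B$ is contained in $J^TA(JD)$. The moments of $\sigma$ up to degree $2K$ are $G$-invariant. The
 polynomial $Q(a)=\prod_{b\in B}\|a-b\|^2$ has degree at most $2K$, so
 \[
  \int Q(ga)\,d\sigma(a)=\int Q(a)\,d\sigma(a)=0\qquad\text{for all }g\in G .
 \]
 Since $Q$ is non-negative and vanishes only on $B$, we obtain $gB\subset B$ for all $g$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
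 By Bertrand's postulate, there is a prime $q$ with $2\alpha m/t<q\le4\alpha m/t$. The assumption $\varepsilon m\ge4t$ gives
 $\varepsilon q/(8\alpha)>1$. Hence, $L=\lfloor\varepsilon q/(8\alpha)\rfloor$ satisfies
 \[
  \frac{\varepsilon}{16\alpha}\le\frac{L}{q}\le\frac{\varepsilon}{8\alpha}\le\frac1{16}.
 \]
 For $s\in\Zbb_q$, let $1_s\in\Rbb^q$ be the indicator of the arc $\{s,\ldots,s+L-1\}$. With $\mathbf{1}$ denoting the
 all-ones vector, put
 \[
  v_s=L^{-1/2}\big(1_s-(L/q)\mathbf{1}\big).
 \]
 Then $\|v_s\|\le1$ and $\ip{v_s}{\mathbf{1}}=0$. If two arcs are disjoint, the inner product of the corresponding vectors
 is $-L/q$. In particular, $\ip{v_0}{v_s}=-L/q$ for all but $2L-1$ values of $s$.

 Let $E=\Rbb e\oplus(\Rbb^q)^t$ with a unit vector $e$, and let $v_{j,s}$ be the copy of $v_s$ in the $j$th block. The
 dataset $D$ consists of the $tq\le m$ inputs $v_{j,s}$ and $m-tq$ copies of $e$, all with label $+1$. The group
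 $G=(\Zbb_q)^t$ fixes $e$ and shifts the blocks cyclically and independently. It leaves $D$ invariant.

 We check that $D$ is $\varepsilon$-contaminated. The vector
 \[
  u=\frac{e}{\sqrt2}-\frac{1}{\sqrt{2t}}\sum_{j=1}^tv_{j,0}
 \]
 has norm at most one. Its margin on $e$ is $1/\sqrt2$, which exceeds $\gamma\le1/(2\kappa)$. On all but $2L-1$ samples of
 each block, its margin is
 \[
  \frac{L}{q\sqrt{2t}}\ge\frac{\kappa\gamma}{16\sqrt{2t}}\ge\gamma .
 \]
 The number of remaining samples is less than $2Lt\le\varepsilon qt/(4\alpha)\le\varepsilon m$. The same holds for $JD$, for
 every linear isometry $J$.

 Let $A$ be an algorithm as in the definition of $K_m$, which is finite by (ii). By Lemma~\ref{lemma:orbit}, there are $J$
 and $w\in A(JD)$ such that the orbit of $a=J^Tw$ has at most $K_m$ elements. The vector $a$ misclassifies at most
 $\alpha m<tq/2$ samples of $D$. Hence, more than $t/2$ blocks contain a correctly classified sample. In such a block, the
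 component of $a$ is not a multiple of $\mathbf{1}$, because $\ip{v_s}{\mathbf{1}}=0$. Since $q$ is prime, the $q$ cyclic
 shifts of that component are distinct. Therefore, $K_m\ge q^{t/2}\ge(2\alpha m/t)^{t/2}$.
\end{proof}

\end{document}
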